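# The smallest search tree of dense random 3-Satisfiability: a staircase of thresholds near N²/ln N clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a backtrack search tree depends on the rule that selects the splitting variables. We ask how small the tree can be when this rule is unrestricted. For random instances with $N$ variables, $\alpha N$ 3-clauses and $cN$ 2-clauses, $0\le c<1$, we answer in terms of one parameter $\tau$, proportional to $N/(\alpha\ln\alpha)$. Let $q$ be the linear interpolation of $2^\tau$ between integers. If $\tau>0$ is fixed and $q(\tau)$ is not an integer, the smallest tree has, with high probability, exactly $\lceil q(\tau)\rceil$ branches when $c>0$, and at most two more for pure 3-SAT. It has $(1+o(1))q(\tau)$ branches if $\tau\to\infty$ with $\tau\le\frac13\log_2\ln N$. A polynomial-time look-ahead rule attains these upper bounds. Look-ahead also gives at most $2^{(1+\epsilon)\tau}$ branches whenever $\alpha$ and $\tau$ are large, including at constant $\alpha$, where we do not prove optimality.

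PACS Numbers: 05.10, 05.70, 89.80

Take $N$ Boolean variables and a set $F$ of clauses, each the OR of two or three literals. The Davis–Putnam–Logemann–Loveland (DPLL) procedure proves that $F$ has no solution by alternating two operations. *Unit propagation* makes true the last literal of any clause whose other literals are false. When propagation stalls, a *split* selects a variable and tries both its values.

Call a list of literals on distinct variables *refuted* if unit propagation started from it produces a contradiction. A *search tree* is a binary tree with a variable at each internal node, none repeated along a branch, such that the list of decisions leading to every leaf is refuted. Let $B$ be the least number of branches of a search tree for $F$. Then $B-1$ is the number of splits made by the best possible rule.

For random 3-SAT with $\alpha N$ clauses and constant $\alpha$, $B$ is exponential in $N$ [1]. This remains true after adding $cN$ random 2-clauses with $c<1$ [2]. Beame, Karp, Pitassi and Saks gave trees of size $2^{O(N/\alpha)}N^{O(1)}$, which is polynomial from $N^2/\ln N$ clauses on [3]. Ben-Sasson and Galesi proved $\ln B=\Omega(N/\alpha^{1+\epsilon})$ [4]. Cocco and Monasson described the tree as a growth process in the phase diagram of mixed 2- and 3-clause instances [5]. For the Generalized Unit Clause (GUC) rule, growth halts when the density of 2-clauses reaches $1.259$, and the tree has about $2^{0.292N/\alpha}$ branches at large $\alpha$; see [6] for the average size. The calculations of [5,6] treat one rule at a time. They leave open where the *best* tree halts, and how fast it grows on the way.

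In this letter we answer this question, for all rules at once, when the number of clauses is close to $N^2/\ln N$. The instance consists of $cN$ 2-clauses and $\alpha N$ 3-clauses, drawn uniformly and independently, with $c\in[0,1)$ fixed and $\alpha\ge2$. "W.h.p." means with probability tending to one as $N\to\infty$. Put

$$T=\frac{2N}{3\alpha},\qquad \lambda=\ln\alpha,\qquad u(t)=c+\frac tT .$$

At large $\alpha$, $u(t)$ is the density of 2-clauses once $t\ll N$ variables are assigned. Let $I(u)=u-1-\ln u$ for $u\le1$, and $I(u)=0$ beyond. Define

$$\Phi=\int_c^1 I(u)\,du=\frac{1-c^2}{2}+c\ln c,\qquad \tau=\frac{2T\Phi}{\lambda}.\tag{1}$$

For pure 3-SAT, $\tau=2N/(3\alpha\ln\alpha)$. Finally, let $q(\tau)=2^k(1+\tau-k)$ with $k=\lfloor\tau\rfloor$.

**Theorem 1.** *Let $\tau$ be bounded away from zero and at most $\frac13\log_2\ln N$, and put $\eta=(\ln N)^{-1/5}$. Then w.h.p.*

$$q(\tau-\eta)\;<\;B\;\le\;\lceil q(\tau+\eta)\rceil+\begin{cases}0&\text{if }c>0,\\ 2&\text{if }c=0.\end{cases}$$

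*A tree meeting the upper bound is found in polynomial time.*

Thus a bounded number of splits refutes an instance with $\Theta(N^2/\ln N)$ clauses. For $c>0$, each value of this number has its own sharp threshold, see Table 1. The upper bound persists down to constant ratios.

**Theorem 2.** *For every $\epsilon>0$ there is $A=A(c,\epsilon)$ such that, if $\alpha\ge A$ and $\tau\ge A$, then w.h.p. $\log_2B\le(1+\epsilon)\tau$. The tree is built in polynomial time per node.*

Formula (1) has a simple meaning. A literal triggers $a$ propagations with probability about $e^{-aI(u)}$. The choice of a splitting variable can buy an event of probability $1/\alpha$, which its two values must share. So $\log_2B$ grows by $2I(u)/\ln\alpha$ per assigned variable, and growth halts on the 2-SAT line $u=1$. The lower bound must exclude two cheaper strategies: splits that prepare later ones, and contradictions forced before that line.

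A logarithmic gain from well-chosen seeds was found in bootstrap percolation by Feige, Krivelevich and Reichman [7]. Our propagation estimates are close to those of [8,9] for that model. Look-ahead is a standard device of solvers [10]. The matching argument below is that of Tarsi's lemma [11], and the distinction between free and paid splits comes from the Prover–Delayer game [12].

In the proofs, each 2-clause is present with probability $c/(2N)$ and each 3-clause with probability $1/(2NT)$, independently. Adding clauses cannot increase $B$, so the results transfer by drawing Poisson numbers of clauses with means multiplied by $1\pm N^{-1/3}$. We write $h=q^{-1}$. This function is concave, is linear between consecutive integers, and satisfies $h(2y)=1+h(y)$. Hence, for positive integers $m_0,m_1$,

$$1+\tfrac12\big(h(m_0)+h(m_1)\big)\le h(m_0+m_1),\quad\text{with equality if }|m_0-m_1|\le1.\tag{2}$$

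We begin with the construction of small trees. Say that a list *reaches* $t$ if it is refuted, or if propagation from it ends with at least $t$ variables assigned. Let $\Psi(t)=T\int_c^{u(t)}I$, so that $\Psi(\infty)=T\Phi$.

**Lemma 1.** *If $\alpha$ exceeds a large constant and $T\ge1$, the following hold w.h.p.*

*(a) Every list that reaches $T\lambda^2$ is refuted.*

*(b) Let $\sigma$ be any list of $t\le T\lambda^2$ literals, with $u(t)\ge\lambda^{-2}$. Let the integers $t_0,t_1\in(t,t+\lambda^4]$ satisfy $\min(t_i,2T)-t\le\lambda^{4/3}$ and*

$$\Psi(t_0)+\Psi(t_1)-2\Psi(t)\le\lambda-\lambda^{3/4}.$$

*Then there is a variable $x$ such that $(\sigma,x)$ reaches $t_0$ and $(\sigma,\bar x)$ reaches $t_1$.*

*(c) Let $c=0$ and $T\le\lambda^2$, and let $t_0,t_1$ be as in (b) with $t=1$. Then there are variables $x,z_0,z_1$ such that $(x,\bar z_0)$ and $(\bar x,\bar z_1)$ are refuted, $(x,z_0)$ reaches $t_0$, and $(\bar x,z_1)$ reaches $t_1$.*

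*Proof.* (a) A given assignment of $s\le N/2$ variables leaves no unit clause with probability at most $e^{-s(s-1)/4T}$. For $s\ge T\lambda^2$ there are at most $(2eN/s)^s\le\alpha^s$ such assignments, and the sum over these $s$ tends to zero. The probability that some assignment of $\lceil N/2\rceil$ variables falsifies no clause is at most $3^Ne^{-N^2/100T}=o(1)$.

(b) Fix $\sigma,t_0,t_1$ and make $\lfloor Ne^{-\lambda^{3/4}/2}\rfloor$ trials. A variable is *fresh* if it is not in $\sigma$ and has not yet been put in a list. A trial takes a fresh $x$ and tries to extend $(\sigma,x)$ and $(\sigma,\bar x)$ to lengths $t_0$ and $t_1$. The entries after $\sigma$ are processed in order. To process the $i$-th entry $\ell_i$, inspect the clauses

$$\bar\ell_i\vee y\qquad\text{and}\qquad\bar\ell_i\vee\bar\ell_j\vee y\quad(j<i),\tag{3}$$

where $y$ is a literal of a fresh variable. If such a clause is present, append $y$ as a *child* of $\ell_i$.

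No clause is inspected twice, and at most $N/\lambda^5$ variables cease to be fresh. So, whatever the past, the number of children available to $\ell_i$ dominates a binomial variable with at least $N/2$ trials and mean $(1-O(\lambda^{-5}))\min(u(i-1),2)$.

Put $g=\lceil\lambda^{2/3}\rceil$. A list attains its target if its entry $t+1$ has at least $g$ children, and each following block of $g$ entries has at least $g$ children in all. The first event has probability at least $e^{-O(g\ln\lambda)}$. For a block, let $u_*$ be the value of $u(i-1)$ at its first entry.

- If $u_*<2$, Stirling's formula shows that the block succeeds with probability at least $e^{-gI(u_*)-O(\ln g)}$. There are $O(\lambda^{2/3})$ such blocks.
- If $u_*\ge2$, Chernoff's bound shows that it fails with probability at most $e^{-g/5}$. There are at most $\lambda^4$ such blocks.

The function $I$ is nonincreasing and $I(u(t))\le2\ln\lambda$. Comparing the sum over blocks with the integral, target $t_i$ is attained with probability at least

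$$\exp\!\big(-\Psi(t_i)+\Psi(t)-O(\lambda^{2/3}\ln\lambda)\big).$$

All trials therefore fail with probability at most $\exp(-Te^{\lambda^{3/4}/3})$. There are only $e^{O(T\lambda^3)}$ choices of the set of literals in $\sigma$ and of $t_0,t_1$, so a union bound concludes.

(c) Reserve $\lfloor N/\lambda^6\rfloor$ variables, never regarded as fresh. In each trial, for $\ell=x$ and for $\ell=\bar x$, look for a fresh $z$ and a reserved $w$ such that $\bar\ell\vee z\vee w$ and $\bar\ell\vee z\vee\bar w$ are both present. This succeeds with probability at least $\lambda^{-O(1)}$, and then $(\ell,\bar z)$ is refuted. Extend $(\ell,z)$ as in (b), with $\sigma=(\ell)$. The estimates are unchanged. ∎

*Proof of the upper bound in Theorem 1.* Here $\lambda=\ln N-O(\ln\ln N)$ and $T=O(\lambda\ln\lambda)$. Put $t(1)=\lceil T\lambda^2\rceil$. For $m\ge2$, let $t(m)$ be the least integer $t\ge0$ (the least $t\ge1$ if $c=0$) such that

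$$T\Phi-\Psi(t)\le\tfrac\lambda2\,(1-2\lambda^{-1/4})\,h(m).$$

We claim that a list reaching $t(m)$ can be completed by a subtree with at most $m$ branches. For $m=1$ this is Lemma 1(a).

For $m\ge2$, let $m_0=\lfloor m/2\rfloor$, $m_1=\lceil m/2\rceil$ and $t_i=\max(t(m_i),t(m)+1)$. One step changes $\Psi$ by $O(\ln\lambda)$, so the equality case of (2) gives

$$\Psi(t_0)+\Psi(t_1)-2\Psi(t(m))\le\lambda(1-2\lambda^{-1/4})+O(\ln\lambda)\le\lambda-\lambda^{3/4}.$$

Unless the list is already refuted, apply Lemma 1(b) to its first $t(m)$ assigned literals. Split on the resulting $x$ and use induction. If $x$ is already assigned, the list reaches $t_0$ or $t_1$ without a split. This proves the claim.

Now take $m=\lceil q(\tau+\eta)\rceil$, so that $(1-2\lambda^{-1/4})h(m)\ge\tau$. If $c>0$, then $t(m)=0$ and the claim applies to the empty list. If $c=0$, then $t(m)=1$, and we use Lemma 1(c) at the root at the price of two more branches. Each variable is found by running propagation from all literals, or from all pairs of literals in case (c). ∎

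*Proof of Theorem 2.* Split arbitrarily on the first $\lceil T/\lambda^2\rceil$ levels. Thereafter, at a node known to reach $t$, apply Lemma 1(b) with $t_0=t_1$ as large as possible subject to

$$\Psi(t_0)-\Psi(t)\le\tfrac12(\lambda-\lambda^{3/4}),\qquad t_0-t\le\begin{cases}\lambda^{4/3}&\text{if }t<2T,\\ \lambda^4&\text{otherwise.}\end{cases}$$

Each split either raises $\Psi$ by $\frac\lambda2(1-O(\lambda^{-1/4}))$, or adds the largest permitted number of variables. By Lemma 1(a), the depth is at most $(1+O(\lambda^{-1/4}))\tau+O(T\lambda^{-4/3}+1)$. This is at most $(1+\epsilon)\tau$ for large $A$. ∎

We turn to the lower bound. From now on $T\to\infty$ and $T=N^{o(1)}$. Put $n=\lfloor(1-c)T\rfloor$, the number of assignments that leads to the 2-SAT line.

The *run* of a list is obtained by processing all its entries in order as in (3), with $y$ ranging over the literals of variables not yet in the list. The 2-clauses are scanned first, then the 3-clauses by increasing $j$, with a fixed order on $y$. Contradictions are ignored. The run is *long*, and is stopped, when it has $n$ entries. It is *short* if it ends earlier. A leaf is long or short according to the run of its decisions. An internal node is short if all leaves below it are short.

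A short run leaves no unit clause. If its initial list is refuted, the run must therefore falsify a clause. So the list is already refuted by the clauses whose variables all lie in the run.

The next lemma shows that, in a smallest tree, short subtrees bring at least as many new clauses as new variables.

**Lemma 2.** *Consider a search tree with $B$ branches.*

*(a) Suppose a node with decisions $\sigma$ splits on $x$, and its child $(\sigma,\ell)$ is short. Let $Y$ be a set of variables containing those of $\sigma$ but not $x$. Let $D$ be the set of variables outside $Y$ that occur in the runs of the leaves below that child. Let $G$ be the set of clauses of $F$ that lie inside $Y\cup D$ and are not satisfied by $\sigma$. Then the variables of $D$ can be matched to distinct clauses of $G$ containing them.*

*(b) If the root is short, the set $D$ of all variables in the runs of the leaves spans more than $|D|$ clauses.*

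*Proof.* (a) The leaves below the child are refuted in $G$. Suppose Hall's condition fails, and let $D_0\subseteq D$ be a minimal set meeting fewer than $|D_0|$ clauses of $G$. By minimality, for every $z\in D_0$, these clauses can be perfectly matched with $D_0\setminus\{z\}$.

Each variable of $D$ that is not a splitting variable has a clause of its own, namely the one that appended it in the first run where it occurs. Hence $D_0$ contains $x$ or a variable split below the child.

Take $z=x$ if $x\in D_0$, and any $z\in D_0$ otherwise. Assign $D_0$ so as to satisfy the matched clauses, making $\ell$ true if $x\in D_0$. This assignment satisfies every clause of $G$ that it touches.

In the child's subtree, suppress each split on $D_0$, keeping the side that agrees with this assignment. The remaining leaves are still refuted without their decisions on $D_0$, since the clauses touching $D_0$ are satisfied and the other clauses do not involve $D_0$. If $x\notin D_0$, the child's subtree has lost a branch. If $x\in D_0$, it can replace the whole subtree at $\sigma$. Both cases contradict minimality.

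(b) The same argument matches $D$ to distinct clauses inside $D$. If there were no other clause inside $D$, the matching would yield an assignment satisfying them all. But the tree refutes them. ∎

Such tight sets of clauses should not help in finding long runs. To state this along a branch, we introduce *frozen* variables $a_1,\dots,a_j$, which stand for earlier decisions. The original $N$ variables are called *free*.

Let $F_j$ be the random instance on both kinds of variables, with the same clause probabilities as before, in which frozen variables occur only negated. Thus $F_0=F$. For an instance $G$ with $j$ frozen variables and a free literal $\ell$, form $G|\ell$ by deleting the clauses containing $\ell$ and renaming $\bar\ell$ as $\bar a_{j+1}$. For a set $X$ of variables, form $G-X$ by deleting the clauses that meet $X$. Runs append free literals only.

Fix an integer $b$ with $1\le b<n/2$. A *record* consists of a set $S$ of at most $b$ free variables, together with at most $b$ lists of length at most $b$. The entries of these lists are literals of $S$ or positive frozen literals. The *support* $Y$ of the record consists of $S$ and the free variables in the runs of its lists. The record is *tight* if at least $|Y|$ clauses have all their free variables in $Y$. A *witness* is a tight record whose first list has a long run.

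**Lemma 3.** *(a) For $j\le b$, the probability that $F_j-X$ has a witness for some $X$ with $|X|\le b$ is at most $\exp(-T\Phi+O(b^2\ln T))$.*

*(b) The probability that $F$ has a record whose support $Y$ spans more than $|Y|$ clauses is at most $N^{-1}\exp(O(b^2\ln T))$.*

*Proof.* (a) Fix $S$, of size $s$, and the lists. Compute the runs in order, querying each possible clause at most once. Call a variable *located* if it is frozen, belongs to $S$, or lies in a clause already found to be present. Number the variables as they are located.

We also fix in advance the set of at most $b$ numbers received by variables of $X$. When such a variable is located, it is not appended, and clauses containing it are skipped from then on. With the correct choice of numbers, this procedure computes the runs in $F_j-X$.

At most $r=b(n+3)$ variables are located. For given $s$, the number of choices fixed so far is at most $N^se^{O(b^2\ln T)}$.

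A query is *outer* if its clause contains a variable not yet located, and *inner* otherwise. At the end, query all remaining clauses on located variables. Give a query with success probability $\pi$ and outcome $\xi\in\{0,1\}$ the weight

$$\theta^{\xi}e^{-\pi(\theta-1)},$$

where $\theta\ge1$ is chosen before the query. The product of all weights has expectation at most one.

For inner queries take $\theta=N/(8r^3)$. Their probabilities sum to at most $1/\theta$. Suppose the record is tight. Among the clauses counted for tightness, those found by outer queries located distinct variables of $Y\setminus S$. So at least $s$ inner queries succeed, and the inner weights have product at least $(N/8r^3)^s/e$.

For the outer queries made while processing entry $i<n$ of the first run, take $\theta=1/u(i)$. For all other outer queries take $\theta=1$. The probabilities at entry $i$ sum to at most $u(i)$. If $\xi_i$ of these queries succeed, the outer weights have product at least

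$$\prod_{i=1}^{n-1}u(i)^{-\xi_i}e^{-(1-u(i))}.$$

Suppose the first run is long. At most $2b$ of its entries arise without an outer success, so $\xi_1+\dots+\xi_i\ge i+1-2b$ for all $i<n$. Since $\ln(1/u(i))$ is nonnegative and decreasing,

$$\sum_{i=1}^{n-1}\xi_i\ln\frac1{u(i)}\ \ge\ \sum_{i=2b}^{n-1}\ln\frac1{u(i)}.$$

The outer product is then at least

$$\exp\Big(\sum_{i=1}^{n-1}I(u(i))-2b\ln T\Big)=\exp\big(T\Phi-O(b\ln T)\big).$$

By Markov's inequality, the fixed choices produce a witness with probability at most $N^{-s}\exp(-T\Phi+O(b\ln T))$. Summing over the choices and over $s$ proves (a).

(b) Use only the inner weights. There are now at least $s+1$ inner successes. ∎

It remains to bound what a split can gain, even one chosen with the whole future in view. There are $N$ variables to choose from, but the gain is at most $\sqrt N$. The reason is that the clauses containing $x$ and those containing $\bar x$ are independent.

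Let $W_0$ be any nonnegative function of instances. Define

$$W_{k+1}(G)=\max\Big\{W_0(G),\ N^{-1/2}\max_{x\text{ free}}\sqrt{W_k(G|x)\,W_k(G|\bar x)}\Big\},$$

$$W_k^s(G)=\max_{|X|\le s}W_k(G-X).$$

Note that $W_k$ is nondecreasing in $k$.

**Lemma 4.** $\displaystyle \mathbb E\,W_b(F)\le\sum_{j=0}^b\mathbb E\,W_0^j(F_j).$

*Proof.* Write $V_\ell=W_k^s(F_j|\ell)$. Deletion commutes with restriction, provided that $x$ is replaced by $a_{j+1}$ in $X$ when $x\in X$. Hence

$$W_{k+1}^s(F_j)\le W_0^s(F_j)+N^{-1/2}\max_x\sqrt{V_xV_{\bar x}}.$$

Construct $F_{j+1}$ from $F_j$ by adding independent clauses containing $\bar a_{j+1}$. Conditionally on $F_j-x$, the instances $F_j|x$ and $F_j|\bar x$ are independent, and each has the law of $F_{j+1}-x$. Therefore

$$H_x:=\mathbb E[V_x\mid F_j-x]\ \le\ H:=\mathbb E[W_k^{s+1}(F_{j+1})\mid F_j],$$

and $\mathbb E[V_xV_{\bar x}/H_x]=\mathbb EH_x$. Terms with $H_x=0$ have $V_x=V_{\bar x}=0$ and are omitted. By the Cauchy–Schwarz inequality,

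$$\mathbb E\max_x\sqrt{V_xV_{\bar x}}\le\mathbb E\sqrt{H\sum_x\frac{V_xV_{\bar x}}{H_x}}\le\sqrt{\mathbb EH\,\sum_x\mathbb EH_x}\le\sqrt N\,\mathbb EH.$$

Thus $\mathbb EW_{k+1}^s(F_j)\le\mathbb EW_0^s(F_j)+\mathbb EW_k^{s+1}(F_{j+1})$. Iterate from $j=s=0$. ∎

*Proof of the lower bound in Theorem 1.* Let $b=\lfloor q(\tau-\eta)\rfloor\le2(\ln N)^{1/3}$, and let $W_0$ be the indicator that a witness exists. Suppose $B\le b$, and take a smallest tree. By Lemmas 2(b) and 3(b), the event that its root is short has probability $o(1)$. Assume the root is not short.

We descend the tree, freezing some of the decisions. At a node $v$, let $G_v$ be $F$ restricted by the frozen decisions. We maintain three properties:

- the node $v$ is not short;
- we hold a tight record in $G_v$, whose set $S$ consists of splitting variables and whose lists belong to short leaves outside the subtree of $v$;
- every decision leading to $v$ is frozen or has its variable in $S$.

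At the root the record is empty. The size limits on records always hold, because the tree has at most $b$ leaves. We claim, by induction on the number $m$ of leaves below $v$, that these properties imply

$$W_{m-1}(G_v)\ge N^{-h(m)/2}.\tag{4}$$

If $v$ is a leaf, it is long. Put its list first in the record. Every variable added to the support comes with the clause that appended it, so the record stays tight and is a witness. This is (4) for $m=1$.

Otherwise let $v$ split on $x$, and let $Y$ be the current support. There are three cases.

(i) *The variable $x$ is in $Y$.* Add it to $S$ and move to a child that is not short.

(ii) *The variable $x$ is not in $Y$, and one child is short.* Add to $S$ both $x$ and the splitting variables of that child's subtree. Add the lists of its leaves to the record. Apply Lemma 2(a) to $Y$ together with the variables of the frozen decisions. It supplies a distinct new clause of $G_v$ for every new variable of the support, so the record stays tight. Move to the other child, which is not short.

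In both cases $G_v$ is unchanged and $m$ decreases, so (4) follows by induction.

(iii) *The variable $x$ is not in $Y$, and neither child is short.* Freeze the decision on $x$ in each child. The recorded runs and the clauses counted for tightness do not involve $x$, so the record stays tight in $G_v|x$ and in $G_v|\bar x$. If the children have $m_0$ and $m_1$ leaves, induction and (2) give

$$W_{m-1}(G_v)\ge N^{-1/2}N^{-(h(m_0)+h(m_1))/4}\ge N^{-h(m)/2}.$$

This proves (4). At the root it yields $W_b(F)\ge N^{-h(b)/2}$. Recall that $h(b)\le\tau-\eta$ and $\ln N=\lambda+O(\ln\lambda)$. Markov's inequality and Lemmas 3(a) and 4 now give

$$\begin{aligned}\mathbb P(B\le b)&\le o(1)+N^{h(b)/2}\,e^{-T\Phi+O(b^2\ln T)}\\ &\le o(1)+e^{-\eta\lambda/2+O(\lambda^{2/3}\ln\lambda)}=o(1).\qquad∎\end{aligned}$$

The narrow range of $\tau$ in this lower bound comes from the cost of recording short subtrees. For trees without them, the constant of Theorem 2 cannot be improved in a much wider range.

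**Theorem 3.** *Let $\alpha=N^{1-o(1)}$, $\tau\to\infty$ and $\epsilon>0$. W.h.p. every search tree with at most $2^{(1-\epsilon)\tau}$ branches has a short leaf.*

*Proof.* Since $\ln T=o(\lambda)$, we can choose $b$ with $\tau\ll b\ll T/\ln T$. For an instance with $j$ frozen variables, let $W_0=1$ if the run of $(a_1,\dots,a_j)$ is long, and $W_0=e^{-T\Phi}$ otherwise. Repeat the proof of Lemma 3(a) with $S$ empty and this single list. Only $e^{O(b\ln T)}$ choices remain, so Lemma 4 gives $\mathbb EW_b(F)\le e^{-T\Phi+o(T)}$.

Take a tree with at most $2^{(1-\epsilon)\tau}$ leaves, all long, and follow a branch chosen by fair coins. Its mean depth $d$ is the entropy of its leaf in bits, so $d\le(1-\epsilon)\tau$. Its depth exceeds $b$ with probability at most $d/b$. Unfolding the definition of $W_b$ along the tree gives

$$W_b(F)\ge N^{-d/2}e^{-T\Phi d/b}\ge e^{-(1-\epsilon+o(1))T\Phi}.$$

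By Markov's inequality, this has probability $o(1)$. ∎

To conclude, near $N^2/\ln N$ clauses the growth law $2I(u)/\ln\alpha$, halted at $u=1$, gives the size of the smallest DPLL tree. For bounded $\tau$ away from the thresholds, look-ahead is exactly optimal when $c>0$, and within two branches of the optimum for pure 3-SAT. At large constant $\alpha$, look-ahead lowers $N^{-1}\log_2 B$ from the GUC value $0.292/\alpha$ to at most $(2/3+\epsilon)/(\alpha\ln\alpha)$. We conjecture that $2/3$ is optimal there too, but have not proved it.

**TABLE**

| $b$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|---|---|
| $1/h(b)$ | 1 | 2/3 | 1/2 | 4/9 | 2/5 | 4/11 | 1/3 | 1/4 |

**Table 1:** Thresholds given by Theorem 1. For $0<c<1$, the property $B\le b$ has a sharp threshold when the number of 3-clauses crosses $\frac{4\Phi}{3h(b)}\frac{N^2}{\ln N}$. For pure 3-SAT, $4\Phi/3=2/3$; w.h.p. $B>b$ below this value and $B\le b+2$ above it. "Below" and "above" mean by any fixed factor.
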